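# Reverse maximum flow problem under the Chebyshev and Orlicz distances in almost linear bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse maximum flow problem asks for the smallest bounded increase of the arc capacities that allows a network to carry a prescribed amount of flow. We show that, under the weighted Chebyshev distance, its exact optimal value can be computed deterministically in $O(L^{1+\varepsilon})$ bit operations for every fixed $\varepsilon>0$. Here $L$ is the length of the input, and the capacities, bounds and weights are arbitrary nonnegative rationals. The optimal value determines optimal capacities by a closed formula. The same bound holds for the optimal value under every piecewise linear Orlicz distance whose slopes are polynomially bounded integers. Both results follow from an exact algorithm for minimum cost flow with polynomially bounded integer costs, in which the rational demands and the budget depend affinely on one parameter.

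**Mathematics Subject Classification.** 90C35, 90C31, 68Q25.

**Keywords and phrases:** Reverse problem, Chebyshev distance, Orlicz distance, parametric minimum cost flow, bit complexity.

## 1. Introduction

In an inverse optimization problem, the data are changed so that a given solution becomes optimal [1]. In a reverse problem, they are changed so that the optimal value reaches a target. For maximum flows, the capacities $\mathbf u$ are raised to $\hat{\mathbf u}$ until the network carries $v^0$ units. The change may be measured by

- the Chebyshev distance $\max_e w_e(\hat u_e-u_e)$;
- the Manhattan distance $\sum_e w_e(\hat u_e-u_e)$;
- an Orlicz distance $\inf\{z>0:\sum_e\varphi_e((\hat u_e-u_e)/z)\le 1\}$, where the functions $\varphi_e$ are convex.

The third family contains the first two, as well as their maximum.

Krumke et al. [8] studied flow improvement under a Manhattan budget. Tayyebi, Mohammadi and Kazemi [14] solved the reverse problem under the Chebyshev distance in strongly polynomial time and asked about other distances. Their algorithm combines a binary search with the discrete Newton method. On a network with $n$ nodes and $m$ arcs, that method uses $O(m)$ maximum flow computations [10], and hence $O(nm^2)$ arithmetic operations [9].

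These operations involve long numbers even when all the data are short. Take $m$ parallel arcs of capacity zero, let the weights be the first $m$ primes, and let $v^0=1$. The input has length $L=\Theta(m\log m)$, and the optimal value $(\sum_e1/w_e)^{-1}$ has $\Theta(L)$ bits. So does each optimal capacity. A subquadratic algorithm must therefore describe the capacities implicitly.

Maximum flows and minimum cost flows with polynomially bounded integer data can be found in $m^{1+o(1)}$ time [2, 4]; see also [15]. For our problem, clearing the denominators produces an instance of length $\Theta(mL)$, so a single feasibility test made in this way already takes quadratic time. Strongly polynomial algorithms avoid the dependence on the number of scales by contracting arcs [9, 13]. The framework of Dadush, Orlin, Sidford and Végh [5] combines contraction with the fast algorithms, but it maintains reachability information and takes $O(nm)$ operations on general networks.

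### 1.1. Our contribution

We compute the exact optimal value under the weighted Chebyshev distance in $O(L^{1+\varepsilon})$ bit operations, for every fixed $\varepsilon>0$. The exponent 1 cannot be lowered, since the input has to be read. We obtain the same bound for all piecewise linear Orlicz distances with polynomially bounded integer slopes and arbitrary rational breakpoints. This requires a parametric minimum *cost* flow algorithm. That algorithm also gives, within the same bound, the exact maximum flow value for rational capacities and the exact minimum cost when the costs are nonnegative polynomially bounded integers.

The main external tool is the minimum-ratio cycle data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [3]. Our main task is to process a scale at which only $K$ nodes have significant demand in amortized time close to $K$, while the optimal parameter is still unknown.

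Several other ideas are borrowed. Contracting arcs with large flow goes back to [9, 13], and optimizing a barrier along minimum-ratio cycles to [4]. Our routing procedure is related to the Frank–Wolfe method [6]. The area argument is an analogue of Radzik's analysis of the Newton method [10]. The recursion on precision follows fast algorithms for continued fractions [11]. The fact that a number has at most one very close short fraction was used for shortest paths by Karczmarz, Nadara and Sokołowski [7].

Section 2 fixes the notation. Section 3 reduces the reverse problem to a parametric one. Section 4 develops the contraction procedure, and Section 5 uses it to prove the main theorem. Section 6 lists some open questions.

## 2. Preliminaries

We count bit operations on a random access machine and assume that $L$ is large. We write $X\lesssim Y$ for $X\le L^{o(1)}Y$. The *size* of a fraction is the number of bits in its numerator and denominator. Arithmetic, reduction to lowest terms, and summation of fractions along a balanced tree take time $\lesssim$ the total size of the operands.

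Let $H=(N,E)$ be a strongly connected digraph with $O(L)$ arcs and a root node $0$. Its arc costs are nonnegative integers bounded by a fixed polynomial in $L$. We divide all costs and budgets by a power of two $U=L^{O(1)}$, $U\ge L$, chosen so that $\sum_ec_e\le1/16$. For $f\in\mathbb R^E$, let $\partial f$ be the vector of net inflows at the nodes other than $0$. Put
$$c^\pi_{ij}=c_{ij}+\pi_i-\pi_j,\qquad \Pi=\{\pi:\pi_0=0,\ c^\pi\ge0\}.$$
On $\Pi$ we have $|\pi_i|\le1/16$ and $c^\pi_e\le1/16$. The coordinates of every vertex of $\Pi$ are multiples of $1/U$.

A *load* is a vector $d\in\mathbb R^N$. Its entry $d_0$ is a budget, and its other entries are demands. Its *slack* at $\pi\in\Pi$ is
$$\langle\pi,d\rangle=d_0-\sum_{i\ne0}\pi_id_i ,\qquad\text{so that } |\langle\pi,d\rangle|\le\|d\|_1 .$$

For $F\subseteq E$, let $\Pi_F$ be the face of $\Pi$ on which $c_e^\pi=0$ for all $e\in F$, and suppose it is nonempty. Arcs in $F$ are *contracted*, and the others are *live*. A load is *$F$-feasible* if its demands equal $\partial f$ for some $f$ that is nonnegative on the live arcs and satisfies $c^Tf\le d_0$. By duality, this holds exactly when its slack is nonnegative on $\Pi_F$. *Feasible* means $\emptyset$-feasible.

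Choose a representative in each connected component of $(N,F)$, with $0$ representing its own component. If $j$ represents $i$, then $o_i=\pi_i-\pi_j$ is constant on $\Pi_F$. Define the load $d^F$ as follows. Each representative other than $0$ receives the total demand of its component, the budget is $d_0-\sum_{i\ne0}o_id_i$, and the remaining entries are zero. For $\pi\in\Pi_F$ and $F'\supseteq F$,
$$\langle\pi,d^F\rangle=\langle\pi,d\rangle,\qquad (d^F)^{F'}=d^{F'},\qquad \|d^F\|_1\le2\|d\|_1. \tag{2.1}$$
A union–find structure maintains the representatives and the numbers $o_i$.

For a matrix $M$ whose two columns are loads, define $M^F$ column by column. Let $D(M)$ be the largest absolute value of a $2\times2$ minor. By Cramer's rule, the area of $\{p:\|Mp\|_1\le1\}$ is within a factor $L^{O(1)}$ of $1/D(M)$. Also, $D(M^F)\le L^{O(1)}D(M)$.

**Theorem 2.1** ([3]). *Let a digraph with $O(L)$ arcs have lengths $\ell_e>0$ and gradients $g_e$, given as fixed-point numbers with $O(\log L)$ bits. Let $q$ be the maximum of $-g^Tf$ over all circulations $f$, of arbitrary sign, with $\sum_e\ell_e|f_e|\le1$. There is a deterministic data structure that allows the length and gradient of an arc to be changed and, on request, returns a circulation $\Delta$ with*
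$$\sum_e\ell_e|\Delta_e|\le1,\qquad g^T\Delta\le-q/\gamma,\qquad\text{where }\gamma=L^{o(1)}.$$
*Initialization takes $L^{1+o(1)}$ time, and each operation takes amortized $L^{o(1)}$ time. The circulation is a multiple of a cycle. It is represented by $L^{o(1)}$ arcs and paths of an explicitly maintained forest, which contains $L^{o(1)}$ copies of each arc.*

As in [3, 4], dynamic trees [12] on this forest support the following operations within the same amortized time:

- evaluate a stored linear function on $\Delta$;
- add a multiple of $\Delta$ to a stored vector, or read an entry of that vector;
- *report* an arc whose entry has moved by more than its threshold since its last report.

With thresholds at least $\eta/\ell_e$, additions of total length $S$ cause $\lesssim S/\eta$ reports. We can also log the operations and replay them on a second copy of the dynamic trees. This lets us decide afterwards which circulations are added to a vector.

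Contracted arcs will have length $U^{-10}$, all other arcs will have length at least $U^{-8}$, and cycles within $F$ will have gradient zero. A simple cycle of the contracted graph then lifts to a cycle at most twice as long. After doubling $\gamma$, we may therefore treat the lengths on $F$ as zero in the definition of $q$.

## 3. Problem statement

Let $G(V,A,\mathbf u)$ be a network with source $s$ and sink $t$. The capacities $u_e$, the bounds $p_e$ and the target $v^0$ are nonnegative rationals. Each arc has a convex piecewise linear function $\varphi_e$ with $\varphi_e(0)=0$. It is given by rational breakpoints $0=t_{e0}<\dots<t_{ek}$, of which the last may be $\infty$, and slopes $0\le c_{e1}\le\dots\le c_{ek}$. It is infinite beyond $t_{ek}$, and $k$ may depend on $e$. The reverse problem is
$$z^*=\inf\Big\{z>0:\ \sum_e\varphi_e\Big(\frac{\hat u_e-u_e}{z}\Big)\le1,\ \ \mathbf u\le\hat{\mathbf u}\le\mathbf u+\mathbf p,\ \ G(V,A,\hat{\mathbf u})\text{ carries }v^0\text{ units}\Big\}. \tag{3.1}$$

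**Assumption 3.1.** The slopes are integers bounded by a fixed polynomial in the input length $L$.

The Chebyshev distance has a single piece, with slope $0$ and breakpoint $1/w_e$. It therefore satisfies the assumption for all nonnegative rational weights.

Now let $d_\lambda=\alpha+\lambda\beta$ be a family of loads. The *parametric problem* is to find
$$\lambda^*=\min\{\lambda\in[\lambda_0,\lambda_1]:d_\lambda\text{ is feasible}\}, \tag{3.2}$$
where $\alpha,\beta,\lambda_0,\lambda_1$ have total size $O(L)$ and $d_{\lambda_1}$ is feasible. A *test* decides whether $d_\lambda$ is feasible, for a given $\lambda$ of size $O(L)$. The feasible values form an interval, defined by the inequalities $\langle\pi,d_\lambda\rangle\ge0$ at the vertices of $\Pi$. Hence $\lambda^*$ has size $O(L)$.

**Lemma 3.2.** *The problem (3.1) reduces, in time $\lesssim L$, to $O(\log^2L)$ tests and two instances of (3.2).*

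*Proof.* Fix $z>0$. Replace each arc $e$ by an arc of cost zero and capacity $u_e$, together with parallel arcs of costs $c_{ej}$ and capacities
$$\min\{zt_{ej},p_e\}-\min\{zt_{e,j-1},p_e\}.$$
These arcs represent the convex cost $z\varphi_e(\cdot/z)$. Thus $z\ge z^*$ if and only if $v^0$ units can be sent at cost at most $z$.

Give $s$ and $t$ the demands $-v^0$ and $v^0$. Replace each arc $(i,j)$ of capacity $\kappa$ by a new node of demand $\kappa$, entered from $i$ at the cost of the arc and from $j$ at cost zero, and subtract $\kappa$ from the demand of $j$. Join a new root to every node by artificial arcs in both directions. We use two cost vectors.

- In the first, the artificial arcs cost 1, the others cost 0, and the budget is 0. This load is feasible exactly when the flow exists.
- In the second, the original costs are kept, each artificial arc costs more than their sum, and the budget is $z$. If the flow exists, an optimal flow avoids the artificial arcs.

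So $z\ge z^*$ exactly when both loads are feasible.

The loads are affine in $z$ between consecutive numbers $p_e/t_{ej}$. A positive finite $z^*$ therefore has size $O(L)$, and tests at $2^{\pm CL}$, for a large constant $C$, recognize the cases $z^*=0$ and $z^*=\infty$.

Otherwise, group the numbers $p_e/t_{ej}$ into $O(\log L)$ classes in which the sizes differ by a factor of at most two. Sort each class and perform a binary search in it. This gives an interval that contains $z^*$ and on which both loads are affine. The larger of the two values (3.2) on this interval is $z^*$. □

## 4. The contraction procedure

Fix a small $\varepsilon>0$. Let $\delta$ be a power of two within a factor two of $L^{-\varepsilon}$, and put $\xi=\delta^4$ and $X=U^5$. Let $h_0$ be the least power of two that is at least $\log^2L$. The constants in exponents $O(\varepsilon)$ are absolute.

In this section we are given a set $F$, a power of two $h\in[h_0,8L]$, and an approximation $\tilde M$ of a real matrix $M=M^F$ with columns $M_1,M_2$. The entries of $\tilde M$ have $O(h)$ bits, absolute value at most 2, and error at most $2^{-4h}$. The matrix $\tilde M$ vanishes outside $K$ rows, among which we count row $0$, and $Kh\lesssim L$.

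**Assumption 4.1.** The load $M_2$ is $F$-feasible. For some real $\sigma$, the load $M_1+\sigma M_2$ is $F$-feasible and has slack zero at a vertex $\pi^*$ of $\Pi_F$.

Neither $\sigma$ nor $\pi^*$ is known. We want to enlarge $F$ until $D(M^F)$ is small, without losing $\pi^*$. The lemmas below concern a period during which $\pi^*\in\Pi_F$. Proposition 4.7 shows that this period is the whole run.

### 4.1. Centering

We store a vector $x\in\mathbb R^E$, initially zero, and estimates $\bar x_e=(1\pm\xi^2)\max\{x_e,1\}$ for the live arcs. When an arc is reported, we contract it if $x_e\ge X$ and refresh $\bar x_e$ otherwise.

The vector $x$ changes by *moves*, defined next, and by *steps*, defined in Section 4.3. Each step has a budget. Let $B$ be the sum of the budgets so far, and put
$$\Phi=\sum_{e\text{ live}}\psi(x_e)+|F|\ln(4X)+B-c^Tx,$$
where $\psi(x)=x-1$ for $x\le1$ and $\psi(x)=\ln\min\{x,4X\}$ for $x\ge1$.

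To *center* $x$, we use Theorem 2.1 with length $1/\bar x_e$ and gradient $c_e-1/\bar x_e$ on the live arcs, and gradient $c_e$ on $F$. While the returned circulation satisfies $g^T\Delta\le-\xi/\gamma$, we make the move $x\leftarrow x+\xi^2\Delta$.

**Lemma 4.2.** *A move raises $\Phi$ by at least $\xi^3/(2\gamma)$ and changes the numbers $\psi(x_e)$ of the live arcs by at most $2\xi^2$ in total. When centering ends, there is $\pi\in\Pi_F$ such that every live arc satisfies $x_e>1$ and*
$$c^\pi_ex_e,\ c^\pi_e\bar x_e\in[1-2\xi,1+2\xi]. \tag{4.1}$$

*Proof.* During a move, $\psi'(x_e)=(1+O(\xi^2))/\bar x_e$. This gives the first two claims.

At the end, $q\le\xi$. So there is no negative cycle when a live arc costs $c_e-(1-\xi)/\bar x_e$ forwards and $-c_e+(1+\xi)/\bar x_e$ backwards, and a contracted arc costs $\pm c_e$. Shortest path distances give $\pi\in\Pi_F$ with $|c^\pi_e\bar x_e-1|\le\xi$. Since $c_e^\pi\le1/16$, we have $\bar x_e\ge15$, and the remaining claims follow. □

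### 4.2. Routing a sparse demand

**Lemma 4.3.** *Let $x$ be centered, and let $b$ be a demand vector with at most $K$ nonzero entries and $\|b\|_1\le U^8$. There is a procedure with amortized time $KL^{O(\varepsilon)}$ that either fails or implicitly finds a vector $\Delta$ with $\|\partial\Delta-b\|_1\le U^{-2}/4$. On the live arcs, $\Delta_e=\bar x_e(y_e+v_e)$, where*
$$y\ge0,\qquad \|y\|_1+\|v\|_1\lesssim K/\delta^2,\qquad\|v\|_\infty\lesssim\xi. \tag{4.2}$$
*The procedure also returns $\sum y_e$, $\sum v_e$ and $c^T\Delta$.*

*Suppose that some $f$, nonnegative on the live arcs, satisfies $\|\partial f-b\|_1\le U^{-4}$ and $T:=\sum_{e\text{ live}}f_e/\bar x_e\le K$. Then the procedure does not fail, and $\sum y_e-T\lesssim\delta^2K$.*

*Proof.* We use a second copy of the data structure, shared by all calls. Its graph has two auxiliary arcs from $0$ to each other node. At every node in the support of $b$, one of these arcs is *active*. All other auxiliary arcs are *idle*.

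We measure flow in units of $\bar x_e$ on live arcs, $U^{-4}$ on idle arcs, and $\vartheta$ on active arcs. Flows on $F$ are omitted from the notation. The procedure runs in stages. Initially $\vartheta=U^8$. After each stage, $\vartheta$ is multiplied by $\delta^2$, and we stop when $\vartheta\le U^{-4}$. The number of stages is thus bounded by a constant.

Before each stage we have a flow $y+v+r$ that meets the demand $b$. The vectors $y\ge0$, on live arcs, and $r$, on active arcs, are explicit. The vector $v$, on live and idle arcs, is implicit. We know numbers $R$ and $\nu$ such that
$$\|y\|_1+\|v\|_1+\|r\|_1+2K\le R,\qquad |v_e|\le\nu\ \text{ on live arcs}.$$
Initially $y=v=0$, $r=b/\vartheta$, $R=3K$ and $\nu=0$. We shall see that $R\lesssim K/\delta^2$ and $\nu\lesssim\xi$ throughout.

*A stage.* Let $Q_+$ and $Q_-$ vanish for $a\le0$, and for $a\ge0$ let
$$Q_+'(a)=\min\{a/\xi,1\},\qquad Q_-'(a)=e^{a/\xi}-1.$$
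A time $\tau$ runs from 0 to 1. Let $\zeta$ be $\tau(y+r)$ plus the circulations added so far in the stage. Define
$$P=\sum_{e\text{ live}}\big(Q_+(\zeta_e-3\nu\tau)+Q_-(-\zeta_e-3\nu\tau)\big)+\sum_{e\text{ active}}Q_+(|\zeta_e|).$$
Put $g_e=\partial P/\partial\zeta_e$. Then $g_e\le1$ on live arcs, $|g_e|\le1$ on active arcs, and $g_e=0$ on idle arcs. Moreover, $\partial P/\partial\tau=-3\nu\sum_{\rm live}|g_e|$.

We keep estimates $\bar\zeta_e$ and $\bar\tau$ with error $O(\xi^2)$. Let $\bar g$ be the gradient at these estimates, and put $\omega_e=1+|\bar g_e|$. Since $|\partial g_e/\partial\zeta_e|\le(1+|g_e|)/\xi$,
$$|g_e-\bar g_e|=O(\xi)\,\omega_e. \tag{4.3}$$
The data structure receives the gradients $\bar g$ and the lengths $\omega$, in the above units. In particular, $q\le1$.

The stage has $I=\lceil4\gamma R/\xi^2\rceil$ iterations. Each adds $4\gamma R/I$ times the returned circulation and advances $\tau$ by $1/I$. Thus (4.3) holds throughout an iteration. The procedure fails if some $\omega_e$ exceeds $L^3$.

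At the end, put $y'_e=\max\{0,\bar\zeta_e-3\nu-\xi\}$ on the live arcs, let $r'$ be the restriction of $\zeta$ to the active arcs, and put $v'=v+\zeta-y'-r'$. The procedure fails if $\|r'\|_1>2K$.

Suppose it does not fail. The bound on $\omega$ gives $\zeta_e\ge-3\nu-4\xi\ln L$ on the live arcs, so we may take $\nu'=4\nu+4\xi\ln L$. Since $\|\zeta\|_1\le(1+4\gamma)R$, we may take $R'=O(\gamma R+K/\delta^2)$ after the change of $\vartheta$. This proves the bounds on $R$ and $\nu$, and hence (4.2). The output $\Delta$ is the sum of all added circulations, restricted to $E$. The flow left on the auxiliary arcs is $\lesssim KU^{-4}/\delta^2$ in the original units, which is less than $U^{-2}/4$.

*The case in which $f$ exists.* Route $b-\partial f$ on idle arcs, and write the resulting flow $f$ in our units. Then $\|f\|_1\le2K$. Put $a=y+r$. By (4.3) and Theorem 2.1, during an iteration
$$\frac{dP}{d\tau}\le\bar g^Ta+O(\xi)\,\omega^T|a|-4qR+O(\xi\gamma R)-3\nu\sum_{\rm live}|g_e|. \tag{4.4}$$
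Let $Y=\sum_{\rm live}y_e\max\{-\bar g_e,0\}$. Then $\bar g^Ta\le R-Y$ and $\omega^T|a|\le2\|a\|_1+Y$. If $Y\ge2R$, the right side of (4.4) is negative.

Suppose $Y<2R$. Since $f-v-a$ is a circulation,
$$\bar g^Ta\le(\bar g^Tf+q\,\omega^T|f|)+(-\bar g^Tv+q\,\omega^T|v|)+q\,\omega^T|a|.$$
The first bracket is at most $T+2q\|f\|_1$, because $q\le1$, and $f\ge0$ and $\bar g\le1$ on the live arcs. By (4.3), $2|\bar g_e|\le3|g_e|+O(\xi)$. So the second bracket is at most
$$q\|v\|_1+3\nu\sum_{\rm live}|g_e|+O(\xi R).$$
The last term is at most $2q\|a\|_1+2qR$. The terms containing $q$ add up to at most $4qR$.

In both cases, therefore, $dP/d\tau\le T+O(\xi\gamma R)$. As $P$ starts at zero, $P-T\lesssim\delta^2K$ throughout the stage. It follows that $\omega_e=O(K/\xi)$ and $\|r'\|_1\le P+K\xi/2\le2K$, so there is no failure. Finally, $y'_e\le Q_+(\zeta_e-3\nu)$, and so $\sum y'_e\le P$.

*Running time.* The circulation part of $\zeta_e$ is estimated by the difference between its latest report and its last report before the stage, with threshold $\xi^2$. The part $\tau a_e$ is refreshed whenever it advances by $\xi^2$. Whenever $\tau$ advances by $\xi^2$, we refresh all arcs with $\bar\zeta_e\ne0$. Every other arc has $\bar g_e=0$ and is not touched. The amortized number of operations is $\lesssim R\,\xi^{-O(1)}$. The three returned sums are explicit or are obtained from linear functions of the circulations. The reciprocals of the units, the gradients and the multipliers can all be taken dyadic with $O(\log L)$ bits, and the error terms above absorb this rounding. □

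### 4.3. Steps

To *normalize* a matrix with two columns, first divide the second column by its largest absolute entry. Then subtract a multiple of it from the first column, so that the first column vanishes in the row of that entry. Finally, divide the first column by its largest absolute entry.

Let $\tilde D$ be the product of the two divisors, or zero if one of them vanishes. Then $\tilde D\le D\le2\tilde D$ for the original matrix. Column operations of this kind preserve Assumption 4.1.

A step receives a normalized matrix $\tilde M'$ with at most $K$ nonzero rows. Up to rounding, it is within $U^{-13}$ entrywise of a matrix $M'$ obtained from $M^F$ by such column operations.

**Lemma 4.4.** *Let $x$ be centered, with $\pi$ as in (4.1). In amortized time $KL^{O(\varepsilon)}$ we can find a vector $\Delta$ satisfying (4.2) and a budget $\hat d_0$ with the following properties. Let $\hat d$ be the load with budget $\hat d_0$ and demands $\partial\Delta$, and put $w=\hat d_0-c^T\Delta$. Then*

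(a) $\|\hat d-M^Fp\|_1\le U^{-2}$ *and* $\|M^Fp\|_1\le U^7$ *for some* $p\in\mathbb R^2$;

(b) $\sum v_e+w\ge-\delta K$;

(c) $\langle\pi,\hat d\rangle\ge K/5$;

(d) $\langle\pi^*,\hat d\rangle\le U^{-2}$.

*Proof.* We first describe the *trial* of a direction $a\in\mathbb R^2$ with $\|a\|_\infty=1$. Start with $\theta=U^{-2}$. Apply Lemma 4.3 to the demands of $\theta\tilde M'a$, and let $\hat d_0$ be the budget of this load. Reject $a$ if the procedure fails or (b) is violated. Otherwise put
$$S=\sum y_e+\sum v_e+w.$$
Accept $a$ if $S\ge K/4$. If $S<K/4$, double $\theta$ and repeat.

Write $d=M'a$. We have $\langle\pi,\hat d\rangle=(c^\pi)^T\Delta+w$. By (4.1) and (4.2), every run that does not fail satisfies
$$|\langle\pi,\hat d\rangle-S|\lesssim\delta^2K,\qquad|\langle\pi,\theta d\rangle-S|\lesssim\delta^2K. \tag{4.5}$$
Hence $\langle\pi,\theta d\rangle\le2K/3$ in every run, and an accepted run satisfies (c).

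In a run without rejection, $S\ge-\delta K$, and the demands have norm $\lesssim XK/\delta^2$. Together these facts give $\|\theta d\|_1\le U^7$. Normalization gives $\|d\|_\infty\ge1/3$. So $\theta=O(U^7)$, a trial has $O(\log L)$ runs, and $\theta\|(\tilde M'-M')a\|_1\le U^{-4}$ in each of them. This proves (a).

An $F$-feasible $d$ is never rejected. Indeed, let $f$ witness the feasibility of $\theta d$. By (4.1),
$$T\le(1+3\xi)(c^\pi)^Tf\le(1+3\xi)\langle\pi,\theta d\rangle\le K.$$
Thus the procedure does not fail. Lemma 4.3 and (4.5) give $\sum y_e-S\lesssim\delta^2K$, which implies (b).

Now place a grid with spacing $U^{-12}$ on the polygonal path through $(0,-1)$, $(1,-1)$, $(1,1)$ and $(0,1)$. The last point is accepted, by Assumption 4.1. If the first point is accepted, we use it. Otherwise a binary search finds a rejected point next to an accepted one, and we use the accepted one.

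Every load $M'a$ on this path is a nonnegative multiple of $(M_1+\sigma M_2)^F$ plus a multiple of $M_2^F$. The second multiple is negative when $a=(0,-1)$, and also when the load is not $F$-feasible. In both cases the slack at $\pi^*$ is at most zero. Passing to a neighbouring grid point changes $\theta M'a$ by $O(U^{-4})$ in norm. This proves (d). □

A *step* adds this $\Delta$ to $x$ by replaying its circulations, adds $\hat d_0$ to $B$, and then centers $x$. Since $\psi$ is nondecreasing and $y\ge0$, the two additions change $\Phi$ by at least
$$\sum\ln\Big(1+\frac{\bar x_e}{x_e}v_e\Big)+w\ \ge\ \sum v_e+w-O(\|v\|_\infty+\xi^2)\|v\|_1\ \ge\ -2\delta K. \tag{4.6}$$
Every contraction gains at least a further $\ln2$, because this estimate and Lemma 4.2 credit an arc with at most $\ln(2X)$.

Divide the steps into *windows* of $J=\lceil\log L\rceil$ consecutive steps. A window is *rich* if it raises $\Phi$ by at least $\delta K$, and *poor* otherwise.

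**Lemma 4.5.** *A poor window multiplies $D(M^F)$ by at most $L^{O(1)}\delta^{J/2}$.*

*Proof.* Let $x^0,\dots,x^J$ be the centered vectors of the window. Let $\hat d^{\,l}$, $p^l$, $v^l$ and $w^l$ belong to the step that starts at $x^l$. By (4.6), the increase of $\Phi$ between any two of these vectors is $\lesssim\delta K$. For the same reason, the window contains $\lesssim\delta K$ contractions and $\lesssim\delta K/\xi^3$ moves.

Fix $k<J$, and let $\pi$ satisfy (4.1) for $x^k$. We claim that
$$|\langle\pi,\hat d^{\,l}\rangle|\lesssim\delta K\qquad\text{for all }l<k. \tag{4.7}$$
Sums over $e$ below run over the arcs that are live at $x^k$. For $j<k$, put
$$\rho^j_e=x^j_e/x^k_e,\qquad\Theta_j=\sum_e(\rho^j_e-1-\ln\rho_e^j)\ge0.$$
Lemma 4.2 and (4.2) give $\sum_e|\ln\rho^j_e|\lesssim\delta K/\xi$.

Write $W=B-c^Tx$. Moves add circulations, so
$$\sum_{l=j}^{k-1}\langle\pi,\hat d^{\,l}\rangle=(c^\pi)^T(x^k-x^j)+W^k-W^j. \tag{4.8}$$
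By (4.1), the right side is at most
$$-\Theta_j+\Big(W^k-W^j-\sum_e\ln\rho_e^j\Big)+2\xi\sum_e|1-\rho^j_e|.$$
The bracket is at most $\Phi^k-\Phi^j$. Also, $|1-\rho|\le|\ln\rho|+(\rho-1-\ln\rho)$. Therefore
$$\sum_{l=j}^{k-1}\langle\pi,\hat d^{\,l}\rangle+\tfrac12\Theta_j\lesssim\delta K. \tag{4.9}$$

For a lower bound, we discard the nonnegative part $y$ of step $l$ and obtain
$$\langle\pi,\hat d^{\,l}\rangle\ge w^l+\sum_ev^l_e-2\sum_e|v_e^l|\,|\rho^l_e-1|-O(\xi)\|v^l\|_1.$$
Only $\lesssim\delta K$ arcs have been contracted since that step. So Lemma 4.4(b) gives $-(w^l+\sum_ev_e^l)\lesssim\delta K$.

If $\chi=\rho-1-\ln\rho$, then $\chi\ge(\rho-1)^2/(2\max\{1,\rho\})$, and hence $|\rho-1|\le2\chi+\sqrt{2\chi}$. By (4.2), $\|v^l\|_2^2\lesssim\delta^2K$. The Cauchy–Schwarz inequality now gives
$$\sum_e|v_e^l|\,|\rho_e^l-1|\le2\|v^l\|_\infty\Theta_l+\|v^l\|_2\sqrt{2\Theta_l}\lesssim\delta(K+\Theta_l).$$
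Thus
$$-\langle\pi,\hat d^{\,l}\rangle\lesssim\delta(K+\Theta_l). \tag{4.10}$$
Insert (4.10) into (4.9) for the index $j$ that maximizes $\Theta_j$. This yields $\max_j\Theta_j\lesssim\delta K$. Then (4.10) bounds each term in (4.7) from below, and (4.9) bounds it from above. The claim follows.

Let $F$ be the contracted set at the start of the window. Put
$$C_0=\{p:\|M^Fp\|_1\le\delta\},\qquad C_{k+1}=\operatorname{conv}(C_k\cup\{\pm p^k\}).$$
By (2.1), (4.7) and Lemma 4.4, the linear function $p\mapsto\langle\pi,Mp\rangle$ has absolute value $\lesssim\delta K$ on $C_k$, and it is at least $K/6$ at $p^k$.

Among the chords of the symmetric convex set $C_k$ on which this function is constant, the central one is longest. The two triangles spanned by that chord and $\pm p^k$ show that
$$\operatorname{area}(C_{k+1})\ge\delta^{-1/2}\operatorname{area}(C_k).$$
If $F'$ is the contracted set at the end of the window, then $C_J\subseteq\{p:\|M^{F'}p\|_1\le2U^7\}$ by (2.1) and Lemma 4.4(a). Comparing areas proves the lemma. □

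### 4.4. Controlling the precision

A step needs only the leading bits of a normalized matrix. The following recursion supplies them without reading $Kh$ bits each time. We center $x=0$ and call $\mathrm{Reduce}(\tilde M,h)$.

**Algorithm 4.6.** $\mathrm{Reduce}(\tilde M,k)$.

1. Compute $\tilde M^F$ for the current set $F$. If $\tilde D(\tilde M^F)<2^{-k}$, return.
2. Normalize $\tilde M^F$ and round its entries to multiples of $2^{-2k-1}$. Call the result $\tilde M'$.
3. If $k>h_0$, call $\mathrm{Reduce}(\tilde M',k/2)$. Otherwise make one step with $\tilde M'$.
4. Go to 1.

**Proposition 4.7.** *Under Assumption 4.1, this procedure takes $L^{1+O(\varepsilon)}$ time. It ends with $\pi^*\in\Pi_F$ and $D(M^F)\le3\cdot2^{-h}$.*

*Proof.* Consider an initial part of the run in which $\pi^*\in\Pi_F$ and at most $L^2$ steps are made.

*Precision.* Apply the column operations of line 2 to the exact matrix as well. We claim that the input of a call with parameter $k$ has error at most $2^{-4k}$. Line 1 multiplies this error by $O(L)$. The transformation in line 2 has entries $O(L)/\tilde D=O(L2^k)$. So $\tilde M'$ has error at most
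$$O(L^2)2^{-3k}+2^{-2k-1}\le2^{-2k},$$
as the next call or step requires.

At the start of an inner call, its exact matrix has $D\in[1/2,3]$. Whenever a call reaches line 2, this value is at least $2^{-k}/2$. When the call returns, it is at most $3\cdot2^{-k}$. Within a call, it is a fixed multiple of $D(M^F)$.

Multiplying over the nested calls, we see that $D(M^F)\ge2^{-3h}$ at the start of every step and every inner call. A completed inner call with parameter $k$ multiplies $D(M^F)$ by at most $6\cdot2^{-k}$. There are therefore $O(h/k)$ such calls. Lines 1 and 2 cost $\lesssim Kk$ each time. Their total cost is $\lesssim Kh$, plus $\lesssim K$ per step.

*Number of steps.* Apply the identity (4.8) to $\pi^*$ from the beginning of the run. Lemma 4.4(d) gives $(c^{\pi^*})^Tx+W\le1$. Hence
$$\Phi\le1+\sum_{e\text{ live}}\big(\psi(x_e)-c_e^{\pi^*}x_e\big)+|F|\ln(4X)\le1+|E|\ln(4X). \tag{4.11}$$
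The last inequality also holds when some $x_e$ are negative, since $0\le c_e^{\pi^*}\le1$.

A whole run of consecutive rich windows multiplies $D(M^F)$ by at most $L^{O(1)}$, by (2.1). Lemma 4.5 therefore shows that there are $O(h)$ poor windows. By (4.6) and (4.11), there are $\lesssim L/(\delta K)+h$ rich windows. So the number of steps is $\lesssim L/(\delta K)+h$, which is less than $L^2$.

The steps cost $L^{1+O(\varepsilon)}$ in total. Their losses in (4.6) add up to $\lesssim L$, so there are $\lesssim L/\xi^3$ moves. The moves and all reports also cost $L^{1+O(\varepsilon)}$.

*Validity of the contractions.* By (4.6), $\Phi\ge-L^3$ at all times. Suppose that a live arc has $x_e\ge X$ and $c_e^{\pi^*}>0$. Then $c_e^{\pi^*}\ge1/U$, and (4.11) gives
$$\Phi\le1+|E|\ln(4X)-U^4<-L^3,$$
a contradiction. So the next contraction also keeps $\pi^*$ in $\Pi_F$. Both conditions imposed at the start of the proof thus hold for the whole run. □

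**Corollary 4.8.** *Let $b$ be a real demand vector supported on the representatives, with $\|b\|_\infty\le1$. Suppose it is given to within $2^{-4h}$ by a vector with $K$ nonzero entries, where $Kh\lesssim L$. In time $L^{1+O(\varepsilon)}$ we can enlarge $F$ so that the demands of $b^F$ have absolute value at most $3\cdot2^{-h}$. Every vertex that maximized $\pi^Tb$ over the old face remains in the new one.*

*Proof.* Let $M_1$ have demands $b$ and budget 0, and let $M_2$ have no demands and budget 1. Assumption 4.1 holds with $\sigma=\max_{\Pi_F}\pi^Tb$, for every maximizing vertex. Moreover, $D(M^F)$ is the largest absolute demand of $b^F$. □

## 5. Reverse problem under the Chebyshev and Orlicz distances

It remains to show that polylogarithmically many calls of the contraction procedure suffice. For any $F$, we can compute $\alpha^F$ and $\beta^F$ exactly in time $\lesssim L$. Let $\ell_i$ be the size of the pair $(\alpha^F_i,\beta_i^F)$. Then $\sum_i\ell_i=O(L)$. If $\beta_i^F\ne0$, we call $-\alpha_i^F/\beta_i^F$ the *zero* of row $i$. Logarithms are to base two.

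**Lemma 5.1.** *Let $\lambda$ have size $O(L)$.*

(a) *Any $K$ entries of $d_\lambda^F$ can be computed with relative error $2^{-h}$ in time $\lesssim L+Kh$, for $h=O(L)$.*

(b) *There is a set $Z$ of $O(\log L)$ numbers of absolute value $O(L)$, depending only on $\lambda$, with the following property. If entry $i$ of $d_\lambda^F$ is nonzero, the logarithm of its absolute value is within $O(\ell_i)$ of $Z$.*

*Proof.* Both claims are immediate for rows with $\beta_i^F=0$, provided that $0\in Z$. Any other entry equals $\beta_i^F(\lambda-a_i)$, where $a_i$ is the zero of the row and $\big|\log|\beta_i^F|\big|\le\ell_i$.

Consider the rows with $2^{j-1}<\ell_i\le2^j$. Their zeros have numerator and denominator at most $T_j=2^{2^j}$ in absolute value. Distinct fractions of this kind differ by at least $T_j^{-2}$. So at most one such fraction, say $a^{(j)}$, lies within $T_j^{-2}/3$ of $\lambda$. For every other zero in the class, $\log|\lambda-a_i|$ is $O(\ell_i)$ in absolute value if $|\lambda|\le2T_j$, and is within 1 of $\log|\lambda|$ otherwise. This proves (b), with $Z$ consisting of the finite numbers among $0$, $\log|\lambda|$ and the $\log|\lambda-a^{(j)}|$.

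For (a), round $\lambda$ to $O(h+2^j)$ significant bits, once for each class. This determines $\lambda-a_i$ to the required accuracy, unless the computed difference is less than $T_j^{-2}/4$ in absolute value. In that case $a_i=a^{(j)}$. We compute this one difference exactly and round it, again once for each class. □

Our algorithms work in *rounds*. A round starts with estimates, accurate within a constant factor, of the entries of a vector. That vector is either $d^F_\lambda$ or its demand part. Let $\mu$ be a power of two that exceeds the largest absolute estimate by a sufficiently large constant factor.

Call a row *$h$-large* if its estimate is at least $2^{-33h}\mu$ in absolute value. The round uses the largest power of two $h\in[h_0,L]$ for which
$$h\cdot(\text{number of $h$-large rows})\le L\log^3L. \tag{5.1}$$
The value $h_0$ always qualifies.

**Lemma 5.2.** *Let $\lambda$ be fixed and of size $O(L)$. If each round divides the maximum norm of the vector by at least $2^{h/2}$, then the vector is zero after $O(\log^2L)$ rounds.*

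*Proof.* Let $\Gamma$ be the distance from $\log\mu$ to $Z$. If $h_0\le h\le\Gamma/100$, then every $h$-large row has $\ell_i=\Omega(\Gamma)$, by Lemma 5.1(b). There are $O(L/\Gamma)$ such rows, so (5.1) holds. Hence each round decreases $\log\mu$ by $\Omega(\Gamma+1)$.

While the vector is nonzero, $|\log\mu|=O(L)$. The set $Z$ cuts this range into $O(\log L)$ intervals, and each of them is crossed in $O(\log L)$ rounds. □

**Lemma 5.3.** *For $\lambda$ of size $O(L)$, the number $\min_{\pi\in\Pi}\langle\pi,d_\lambda\rangle$ can be computed exactly in time $L^{1+O(\varepsilon)}$. In particular, a test takes this time.*

*Proof.* Start with $F=\emptyset$. In each round, apply Corollary 4.8 to the demands of $d_\lambda^F/\mu$. Approximate the $h$-large rows by Lemma 5.1(a), and replace the other rows by zero. By Lemma 5.2, all demands vanish after $O(\log^2L)$ rounds. The budget of $d_\lambda^F$ is then the slack at every point of $\Pi_F$, and this face contains a minimizer. □

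We turn to (3.2). A test recognizes the case $\lambda^*=\lambda_0$. Otherwise, a feasible $\lambda$ of size $O(L)$ equals $\lambda^*$ exactly when $\lambda-2^{-CL}$ is infeasible, for a large constant $C$. We may thus assume that $\lambda_0<\lambda^*<\lambda_1$.

**Lemma 5.4.** *Given $F$, we can use $O(\log^2L)$ tests either to find $\lambda^*$, or to find $\lambda_-<\lambda^*<\lambda_+\le\lambda_1$ of size $O(L)$ with the following property. On $[\lambda_-,\lambda_+]$, every entry of $d_\lambda^F$ has constant sign and varies by a factor of at most two.*

*Proof.* Consider $\lambda_0$, $\lambda_1$ and the zeros between them. Searching by size classes as in Lemma 3.2, find the largest infeasible one, $a_-$, and the smallest feasible one, $a_+$. Check whether $a_+=\lambda^*$. If not, $\lambda^*$ is at distance at least $2^{-O(L)}$ from both.

Now perform a binary search among the points
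$$a_-+2^{-j}(a_+-a_-),\qquad a_+-2^{-j}(a_+-a_-),\qquad1\le j\le O(L).$$
It gives consecutive points $\lambda_-<\lambda^*\le\lambda_+$, and we again check for equality. On this interval, the distance to any zero is positive and varies by a factor of at most two. □

**Algorithm 5.5.** Solving the problem (3.2). Start with $F=\emptyset$, and repeat the following round until an application of Lemma 5.4 finds $\lambda^*$.

1. Obtain $[\lambda_-,\lambda_+]$ from Lemma 5.4. Choose $\mu$ and $h$ from estimates of $d^F_{\lambda_-}$.
2. Apply Proposition 4.7, with $8h$ in place of $h$, to $M=(d^F_{\lambda_-},d^F_{\lambda_+})/\mu$. In the approximation, keep only row $0$ and the $h$-large rows.
3. Apply Lemma 5.4 to the new set $F$. Let $\lambda$ be the larger of the lower endpoints found here and in line 1. Choose a row $i$ whose entry $d^F_{\lambda,i}$ is largest in absolute value, up to a factor of two.
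4. If $|d^F_{\lambda,i}|>2^{-h}\mu$, apply Corollary 4.8 with the demands of $d^F_\lambda/(4|d^F_{\lambda,i}|)$ as the approximation. Keep only the components that contain a row kept in line 2.

**Proposition 5.6.** *Algorithm 5.5 solves the problem (3.2) in time $L^{1+O(\varepsilon)}$.*

*Proof.* Since $\lambda^*>\lambda_0$, some vertex $\pi^*$ satisfies $\langle\pi^*,d_{\lambda^*}\rangle=0$ and $\langle\pi^*,\beta\rangle>0$. We show that every round keeps $\pi^*$ in $\Pi_F$ and divides $\|d^F_{\lambda^*}\|_\infty$ by at least $2^{h/2}$.

By Lemma 5.4, the estimates in line 1 are also constant-factor estimates of $d^F_{\lambda^*}$ and $d^F_{\lambda_+}$. The rows omitted in line 2 therefore have entries at most $2^{-32h}$ in $M$. The column $M_2$ is $F$-feasible, and $d^F_{\lambda^*}$ is a positive combination of the two columns. So Assumption 4.1 holds. Line 2 keeps $\pi^*$ and gives $D(M^F)\le3\cdot2^{-8h}$.

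After line 3, corresponding entries of $d_\lambda^F$ and $d^F_{\lambda^*}$ have the same sign and differ by a factor of at most two. If line 4 does nothing, then $\|d^F_{\lambda^*}\|_\infty\le4\cdot2^{-h}\mu$.

Suppose that line 4 is carried out. Both $d_\lambda^F$ and $d^F_{\lambda^*}$ are convex combinations of the columns of $\mu M^F$, so their minors are at most $3\cdot2^{-8h}\mu^2$. For every row $j$, it follows that
$$\left|\frac{d^F_{\lambda,j}}{|d^F_{\lambda,i}|}-\frac{d^F_{\lambda^*,j}}{|d^F_{\lambda^*,i}|}\right|\le\frac{3\cdot2^{-8h}\mu^2}{|d^F_{\lambda,i}|\,|d^F_{\lambda^*,i}|}\le6\cdot2^{-6h}.$$
The components omitted in line 4 cause an error of $O(L)2^{-31h}$. Thus the input of line 4 is a valid approximation of the demands of the unknown load $d^F_{\lambda^*}/(4|d^F_{\lambda^*,i}|)$.

The vertex $\pi^*$ is a maximizer for these demands, so Corollary 4.8 keeps it. The demands of $d^F_{\lambda^*}$ drop to $O(L)2^{-h}\mu$. Since the slack at $\pi^*$ is zero, the budget drops to $O(L^2)2^{-h}\mu$. As $h\ge\log^2L$, the required decrease follows in both cases.

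By Lemma 5.2, $d^F_{\lambda^*}=0$ after $O(\log^2L)$ rounds. We still have $\beta^F\ne0$, because $\langle\pi^*,\beta^F\rangle>0$. So $\lambda^*$ is the zero of a row, and Lemma 5.4 finds it. Each round consists of $O(\log^2L)$ tests, at most two calls of the contraction procedure, and further work $\lesssim L$. □

Combining Lemmas 3.2 and 5.3 with Proposition 5.6, and rescaling $\varepsilon$, gives the main result.

**Theorem 5.7.** *Fix $\varepsilon>0$. Under Assumption 3.1, a deterministic algorithm computes the exact optimal value $z^*$ of the problem (3.1), or detects infeasibility, in $O(L^{1+\varepsilon})$ bit operations. In particular, this holds for the weighted Chebyshev distance with arbitrary nonnegative rational data.*

For the Chebyshev distance, optimal capacities are then given by
$$\hat u_e=u_e+\min\{z^*/w_e,\ p_e\},$$
with $\hat u_e=u_e+p_e$ when $w_e=0$ [14, Cor. 4.5].

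**Corollary 5.8.** *Fix $\varepsilon>0$. Consider a network with rational capacities and nonnegative integer costs bounded by a fixed polynomial in $L$. Each of the following can be computed exactly in $O(L^{1+\varepsilon})$ bit operations: the maximum flow value, the minimum cost of a flow of given rational value, and the largest flow value attainable within a given rational budget.*

*Proof.* Remove the capacities and form the two loads as in Lemma 3.2. The minimum cost is given by Lemma 5.3. For the other two quantities, apply Proposition 5.6 with $\lambda$ equal to minus the flow value. □

## 6. Conclusion

The exact optimal value of the reverse maximum flow problem can be found in almost linear bit complexity under the weighted Chebyshev distance, and under piecewise linear Orlicz distances with polynomially bounded integer slopes. The algorithm is theoretical, since it inherits the large overhead of Theorem 2.1, and we report no experiments. For general Orlicz distances it returns the optimal value only.

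Two questions remain open. The first is whether Assumption 3.1 can be removed, which would cover minimum cost flows in which both the costs and the capacities are long numbers. The second is whether the same bound holds with two or more parameters.
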